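# Sharp Bounds for Optimal Risk Estimation from Fewer Samples than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of samples needed to estimate, within $\epsilon$, the risk of the best linear predictor in $d$ dimensions. The covariates are sub-Gaussian, no model is assumed for the labels, and $d$ is large relative to $1/\epsilon$. For well-conditioned problems whose loss is Hölder smooth of order $\beta>2$, we prove that the worst-case answer is $d^{1-\Theta(\epsilon^{2/\beta})}$. For the logistic loss, it is $d^{1-\Theta(1/\log^2(1/\epsilon))}$. We also prove that the hinge loss needs at least $d^{1-\exp(-\Omega(\epsilon^{-1/3}))}$ samples, so its saving in the exponent is at most exponentially small. As an application, we bound the probability of selecting a suboptimal data source with a sublinear sampling budget.

## 1 Introduction

Before paying for a large data set, one would like to know how well a model trained on it would perform. Finding a nearly optimal linear predictor in $d$ dimensions generally takes order $d$ samples. The risk of that predictor is a single number, and it can be cheaper to obtain. For the squared loss in a Gaussian linear model with identity covariance, $O(\sqrt d)$ samples suffice [6].

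With an unknown covariance, estimation from $o(d)$ samples was conjectured to be impossible [14]. Kong and Valiant [8] disproved this conjecture. For a well-conditioned linear model, they showed that accuracy $\epsilon$ takes $d^{1-\Theta(1/\log(1/\epsilon))}$ samples. Their argument relies on the geometry of the squared loss, and they left general loss functions as an open problem.

The difficulty is as follows. With $d^{1-1/k}$ samples, one can estimate certain polynomials of degree about $k$ in the data distribution. For the squared loss, each step of gradient descent adds one to the degree. For other losses, the derivative must first be replaced by a polynomial, and each step then *multiplies* the degree. It is therefore unclear whether the cost is set by approximating the loss, which is a one-dimensional problem, or by locating its minimizer.

**Our contributions.** We show that, for smooth and well-conditioned problems, the one-dimensional approximation rate is the minimax rate. With $d^{1-1/k}$ samples, the minimax error is of order $k^{-\beta/2}$ over losses of smoothness $\beta>2$, with no logarithmic gap. For the logistic loss, it is $\exp(-\Theta(\sqrt k))$. The upper bounds decompose the minimizer into layers whose norms decrease quickly as their degrees grow. This keeps the degrees from multiplying.

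Next, we show that the multiplication of degrees cannot be avoided in general. For the hinge loss, the error with $d^{1-1/k}$ samples is at least of order $(\log k)^{-3}$, even when the second moment matrix of the covariates is well conditioned.

**Related work.** The closest works are [8] and [5]. Our results differ from them in three ways: (i) The regression bounds in [8] concern the squared loss. We know of no earlier matching bounds on the exponent, as a function of $\epsilon$, for other losses. (ii) The classification bounds in [8] estimate the misclassification rate under Gaussian covariates and a correctly specified logistic model. We estimate the optimal logistic risk under neither assumption. (iii) The moment methods of [5] treat correctly specified generalized linear models with sample size proportional to $d$. Our sample sizes are polynomially smaller than $d$.

Several of our tools have precedents. Polynomial approximation and moment matching are classical in functional estimation [10, 4]. Our statistics extend the path-shaped statistics of [8] to trees, and are related to higher-order influence functions [13] and to tree expansions of message passing [2]. We use the fact that an error in the minimizer enters the optimal value only through its square. This fact is used in [7] to estimate optimized certainty equivalents, where the minimizer is a scalar. Smoothing at increasing frequencies during an iteration goes back to Nash and Moser [11]. Our lower bounds use the cavity method, cf. [9]. The hinge instance resembles the chain constructions of convex optimization [12] and staircase functions [1].

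## 2 Optimal Risk

**Definition 1.** Let $(X,Y)\sim P$ with $X\in\mathbb R^d$, and let $\ell(t,y)$ be a known loss. The risk and the optimal risk are
$$F(w)=\mathbb E\,\ell(\langle w,X\rangle,Y),\qquad \mathrm{opt}(P)=\min_{\|w\|\le1}F(w).$$

Other radii are covered by rescaling $X$. Derivatives of $\ell$ are taken in $t$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.

**Definition 2.** Given a class of distributions in each dimension, let
$$\mathcal E(n,d)=\inf_{\hat V}\sup_P\|\hat V-\mathrm{opt}(P)\|_2,$$
where $\hat V$ uses $n$ i.i.d. samples. Let $\overline{\mathcal E}_k$ and $\underline{\mathcal E}_k$ be the upper and lower limits of $\mathcal E(\lfloor d^{1-1/k}\rfloor,d)$ as $d\to\infty$. The sample complexity $n^*(\epsilon,d)$ is the least $n$ with $\mathcal E(n,d)\le\epsilon$.

Table 1 summarizes the rates.

*Table 1: Minimax error and sample complexity for large $d$. The first three rows concern well-conditioned problems.*

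| Loss | Error with $d^{1-1/k}$ samples | Sample complexity |
|---|---|---|
| Squared, in a linear model [8] | $e^{-\Theta(k)}$ | $d^{1-\Theta(1/\log(1/\epsilon))}$ |
| Logistic, $\log(1+e^{-yt})$ | $e^{-\Theta(\sqrt k)}$ | $d^{1-\Theta(1/\log^2(1/\epsilon))}$ |
| Smoothness $\beta>2$, worst case | $\Theta(k^{-\beta/2})$ | $d^{1-\Theta(\epsilon^{2/\beta})}$ |
| Hinge, $(1-yt)_+$ | $\Omega((\log k)^{-3})$ | at least $d^{1-\exp(-\Omega(\epsilon^{-1/3}))}$ |

## 3 Optimal Risk Estimation and Upper Bounds

**Assumptions.** The upper bounds hold over all distributions that satisfy the following conditions.

**Assumption 1.** For all $u\in\mathbb R^d$ and $p\ge2$, we have $\|\langle u,X\rangle\|_p\le\sigma\sqrt p\,\|u\|$. Moreover, $\|\ell(0,Y)\|_p\le\sigma p$ and $\|\ell'(0,Y)\|_p\le\sigma p$.

**Assumption 2.** The risk has a stationary point $w^*$ with $\|w^*\|\le1$, and $\nabla^2F(w)\succeq\mu I$ whenever $\|w\|\le3$, where $\mu>0$.

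**Assumption 3.** Let $\beta>2$ and $r=\lceil\beta\rceil-1$. For every $y$, the derivatives $\ell'',\dots,\ell^{(r)}$ are bounded by $L$, and $\ell^{(r)}$ is $(\beta-r)$-Hölder with constant $L$.

Assumption 1 allows dependent coordinates and an unknown covariance. Given Assumption 1, the curvature bound in Assumption 2 holds for strongly convex losses and for the logistic loss whenever $\mathbb E XX^\top$ is bounded below. The logistic loss satisfies Assumption 3 for every $\beta$.

The case $\beta=3$ asks for a bounded and Lipschitz second derivative. An example is $\ell(t,y)=t+\phi(y-t)$, with a disutility $\phi$ that has this property. Then $\mathrm{opt}(P)$ is an optimized certainty equivalent whose cash allocation may depend linearly on the covariates.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\sigma,\mu,L,\beta$.

**The estimators.** Call a function $a(y)$ *admissible* if each moment of $a(Y)$ is bounded uniformly in $P$ and $d$. We define linear spaces $\mathcal V_k$ of vectors and $\mathcal S_k$ of random variables. Their elements are formulas that do not depend on $P$ or $d$, although their values do. Set $\mathcal V_0=\{0\}$ and
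$$\mathcal S_k=\operatorname{span}\Big\{a(Y)\prod_i\langle w_i,X\rangle:\ a\text{ admissible},\ w_i\in\mathcal V_{k_i},\ \sum_ik_i\le k\Big\},$$
$$\mathcal V_{k+1}=\{\mathbb E[fX]:f\in\mathcal S_k\}.$$
Empty products are allowed. The spaces increase with $k$, which we call the *degree*.

To estimate $\mathbb Ef$, we expand its formula and replace each occurrence of an expectation by an average over a separate batch of samples. For a fixed formula, this takes $O(nd)$ arithmetic operations and $O(n)$ evaluations of its coefficients.

**Lemma 1.** Suppose Assumption 1 holds and $f\in\mathcal S_k$. There is a constant $C_f$, independent of $n$ and $d$, such that for $n\ge C_f$ the estimator of $\mathbb Ef$ is unbiased and has variance at most $C_f(1+d/n)^k/n$.

*Proof.* See Appendix A.

For $n=\lfloor d^{1-1/k}\rfloor$ and $f\in\mathcal S_{k-2}$, the variance is $O(d^{-1/k})$. Hence
$$\overline{\mathcal E}_k\le\inf_{f\in\mathcal S_{k-2}}\ \sup_{d,P}|\mathbb Ef-\mathrm{opt}(P)|.\tag{1}$$

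**Bounds for the minimizer.** The next definition records how the norm of a vector is spread across degrees.

**Definition 3.** A vector $w=\delta_0+\dots+\delta_J$ is *$(B,Q)$-layered* if $\delta_j\in\mathcal V_{k_j}$ and $\sup_{d,P}\|\delta_j\|\le a_j$, where $k_j\ge1$, $a_j>0$, and
$$\sum_ja_j\sqrt{k_j}\le B,\qquad\sum_j(j+1)k_j\le Q.$$

A function of frequency $\Omega$ can be applied to a layered vector at a cost that is additive in $\Omega^2$ and $Q$.

**Lemma 2.** Suppose Assumption 1 holds and $w$ is $(B,Q)$-layered. Let $g(t,y)$ satisfy $|g^{(i)}|\le A\Omega^i$ for all $i\ge2$, with $g(0,\cdot)$ and $g'(0,\cdot)$ admissible. For every $\Lambda\ge1$, there is $f\in\mathcal S_D$ with
$$D\le C(B^2\Omega^2+\Lambda Q),\qquad\|g(\langle w,X\rangle,Y)-f\|_2\le Ae^{-\Lambda}.$$

*Proof.* See Appendix B.

Our first theorem approximates the minimizer to any accuracy while keeping $B$ bounded.

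**Theorem 1.** Suppose Assumptions 1–3 hold, and let $a>2/(\beta-1)$. There is a constant $C_a$ such that, for every $\epsilon\in(0,1)$, some $(C_a,C_a\epsilon^{-a})$-layered vector $w$ satisfies $\|w-w^*\|\le\epsilon$ for all $d$ and $P$.

*Proof.* See Appendix C.

**Bounds for the optimal risk.** Since $\nabla F(w^*)=0$ and $\nabla^2F\preceq2L\sigma^2I$, we have
$$0\le F(w)-\mathrm{opt}(P)\le L\sigma^2\|w-w^*\|^2\qquad(\|w\|\le3).\tag{2}$$
Together with Theorem 1, this gives the following rate.

**Theorem 2.** Suppose Assumptions 1–3 hold. Then $\overline{\mathcal E}_k\le Ck^{-\beta/2}$ for all $k\ge2$.

*Proof.* See Appendix D.

**Remark 1.** The square in (2) is what removes all logarithmic factors. Accuracy $\epsilon$ in the value requires accuracy only $\sqrt\epsilon$ in the minimizer, at degree about $\epsilon^{-1/(\beta-1)}$. For $\beta>2$, this is polynomially smaller than the degree $\epsilon^{-2/\beta}$ needed for the loss itself. The condition number affects only the constant.

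For the logistic loss, the error decays faster than every power of $k$.

**Theorem 3.** For the logistic loss with $y\in\{\pm1\}$, under Assumptions 1 and 2, $\overline{\mathcal E}_k\le Ce^{-c\sqrt k}$ for all $k\ge2$.

*Proof.* See Appendix E.

## 4 Lower Bounds for Optimal Risk Estimation

**The hard instances.** All our lower bounds reduce to one testing problem. Fix an integer $T\ge1$, an even integer $K\ge2$, and $s\in(0,1]$. Draw $v_1,\dots,v_T\in\mathbb R^m$ with independent coordinates, equal to $0$ with probability $1/2$ and to each of $\pm\sqrt{2/m}$ with probability $1/4$. Thus $\|v_t\|^2\le2$, and $\|v_t\|\to1$ in probability as $m\to\infty$.

A *row* with hidden vector $z\in\mathbb R^T$ is the vector $(z_tv_t+sG_t)_{t\le T}$, where the $G_t$ are fresh standard Gaussian vectors. We observe $n$ rows from each of $T+1$ groups. The hidden vectors are drawn independently as follows, where $e_t$ denotes a standard basis vector.

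* In group $0$, $z=e_1$.
* In group $t$, for $1\le t<T$, $z$ has a fixed finitely supported law on $\operatorname{span}(e_t,e_{t+1})$. This law has an atom at $0$, mean zero, and $\mathbb Ez_tz_{t+1}=0$.
* In group $T$, $z=Ze_T$, where $Z$ is drawn together with a sign $\chi$. With probability $1/2$, $Z=0$ and $\chi$ is a fair sign. Otherwise $Z=K^{-1/2}\sum_{i\le K}\varsigma_i$ and $\chi=\prod_{i\le K}\varsigma_i$, for independent fair signs $\varsigma_i$.

Note that $\mathbb E\chi Z^j=0$ for $0\le j<K$. Each row of group $T$ comes with an observed bit. Under the hypothesis $\mathbb P_1$, the bit is $\chi$. Under $\mathbb P_0$, it is an independent fair sign.

**Proposition 1.** Let $k\le K2^{T-1}$. If $m\to\infty$ and $n=O(m^{1-1/k})$, then the total variation distance between the laws of the observations under $\mathbb P_0$ and $\mathbb P_1$ tends to zero.

*Proof.* See Appendix F.

**Results.** Taking $T=1$ and $K$ large matches Theorems 2 and 3.

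**Theorem 4.** Let $\sigma=4$, and let $\mu$ be a sufficiently small absolute constant. Over the distributions satisfying Assumptions 1 and 2, the following hold for all sufficiently large $k$.

(a) For each $\beta>2$, there is a strongly convex loss, depending on $k$, that satisfies Assumption 3 with $L=2$ and has $\underline{\mathcal E}_k\ge ck^{-\beta/2}$.

(b) For the logistic loss, $\underline{\mathcal E}_k\ge e^{-C\sqrt k}$.

*Proof.* See Appendix G.

Taking $K=2$ and $T$ large gives a much stronger bound for the hinge loss.

**Theorem 5.** Consider the hinge loss, over distributions satisfying Assumption 1 with $\sigma=4$ and $\mathbb EXX^\top\succeq0.3I$. For all sufficiently large $k$, $\underline{\mathcal E}_k\ge c(\log k)^{-3}$.

*Proof.* See Appendix H.

Solving for $k$ gives the sample complexities.

**Corollary 1.** Consider the classes in Theorems 4 and 5. For all sufficiently small $\epsilon$ and all $d\ge d_0(\epsilon)$,
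$$\begin{aligned}
d^{1-C\epsilon^{2/\beta}}&\le\sup_\ell n^*(\epsilon,d)\le d^{1-c\epsilon^{2/\beta}}&&\text{over losses satisfying Assumption 3},\\
d^{1-C/\log^2(1/\epsilon)}&\le n^*(\epsilon,d)\le d^{1-c/\log^2(1/\epsilon)}&&\text{for the logistic loss},\\
d^{1-\exp(-c\epsilon^{-1/3})}&\le n^*(\epsilon,d)&&\text{for the hinge loss}.
\end{aligned}$$

**Remark 2.** These results concern the exponent of $d$. We do not track the threshold $d_0(\epsilon)$, which is very large in our proofs.

## 5 Application: Choosing a Data Source

Suppose $M$ data sources each satisfy Assumptions 1–3, and we want the one with the smallest optimal risk. Assume that it beats every other source by at least a known gap $\Delta$. For each source, compute $r$ independent estimates with root mean squared error at most $\Delta/6$. Return the source whose estimates have the smallest median.

**Corollary 2.** For small $\Delta$ and $d\ge d_0(\Delta)$, this procedure uses at most $Mr\,d^{1-c\Delta^{2/\beta}}$ samples and errs with probability at most $Me^{-r/4}$. For the logistic loss, $Mr\,d^{1-c/\log^2(1/\Delta)}$ samples suffice.

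*Proof.* The sample sizes follow from Theorems 2 and 3. By Chebyshev's inequality, each estimate is off by $\Delta/2$ or more with probability at most $1/9$. By Hoeffding's inequality, each median is off by that much with probability at most $e^{-r/4}$. A union bound finishes the proof. ∎

## 6 Conclusions and Future Work

We determined, up to constant factors, the saving in the exponent of $d$ that is possible when estimating the optimal risk of a well-conditioned problem, for Hölder smooth losses and for the logistic loss. We also showed that the saving is at most exponentially small for the hinge loss.

We have not determined the exact rate for the hinge loss. The endpoint $\beta=2$ and smooth problems without a curvature bound also remain open.

## Appendix A. Proof of Lemma 1

Constants here may depend on $f$. The number of batches is fixed, so we may assume that each has size $n$. Let $\Gamma=1+d/n$.

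Let $U$ be either $1$ or $\langle u,X\rangle$ for a unit vector $u$. For deterministic vectors $w_i$, Hölder's inequality and Assumption 1 give
$$\Big\|U\,a(Y)\prod_i\langle w_i,X\rangle\Big\|_2\le C\prod_i\|w_i\|.\tag{3}$$
In particular, each element of $\mathcal V_k$ is bounded uniformly in $P$ and $d$.

We prove by induction on $k$ that, for $f\in\mathcal S_k$, the estimators of $\mathbb Ef$ and $\mathbb E[fX]$ are unbiased and have variance at most $C\Gamma^k/n$. In the vector case, the bound is on the variance in every unit direction.

By linearity, take $f=a(Y)\prod_i\langle w_i,X\rangle$, with $w_i\in\mathcal V_{k_i}$, $k_i\ge1$, and $\sum_ik_i\le k$. For $k=0$, the claim follows from (3). For $k\ge1$, induction gives independent unbiased estimators $\hat w_i$ with
$$\|\operatorname{Cov}(\hat w_i)\|_{\rm op}\le C\Gamma^{k_i-1}/n,\qquad\mathbb E\|\hat w_i\|^2\le C+Cd\,\Gamma^{k_i-1}/n\le C\Gamma^{k_i}.$$

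The estimator averages $Ua(Y)\prod_i\langle\hat w_i,X\rangle$ over a fresh batch, so it is unbiased. By (3), its variance conditional on the $\hat w_i$ has expectation at most $C\Gamma^k/n$.

Its conditional mean is a multilinear form in the $\hat w_i$, of operator norm at most $C$. By the Efron–Stein inequality, this form has variance at most
$$C\sum_i\|\operatorname{Cov}(\hat w_i)\|_{\rm op}\prod_{j\ne i}\mathbb E\|\hat w_j\|^2\le C\Gamma^{k-1}/n.$$
Adding the two contributions completes the induction. ∎

## Appendix B. Proof of Lemma 2

Set $q_j=2B/(a_j\sqrt{k_j})$, so that $\sum_j1/q_j\le1/2$. Let
$$N_j=\big\lceil e^4\sigma^2\Omega^2a_j^2q_j+\Lambda+j+2\big\rceil.$$
Regard $g(s_0+\dots+s_J,y)$ as a function of $s_0,\dots,s_J$. Let $\mathsf T_j$ take its Taylor polynomial of degree $N_j-1$ in $s_j$ at zero, and let $\mathsf R_j=I-\mathsf T_j$.

Define $f$ by evaluating $\mathsf T_0\cdots\mathsf T_Jg$ at $s_j=\langle\delta_j,X\rangle$ and $y=Y$. Its coefficients are multiples of the admissible functions $g^{(i)}(0,\cdot)$. Its degree is at most
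$$\sum_jk_jN_j\le2e^4\sigma^2B^2\Omega^2+4\Lambda Q.$$

For a nonempty set $I$ of indices, apply the integral form of the remainder in each variable of $I$. This gives
$$\Big|\prod_{j\in I}\mathsf R_j\,g\Big|\le A\prod_{j\in I}\frac{(\Omega|s_j|)^{N_j}}{N_j!}.$$
By Assumption 1 and $N!\ge(N/e)^N$,
$$\Big\|\frac{(\Omega|\langle\delta_j,X\rangle|)^{N_j}}{N_j!}\Big\|_{q_j}\le\Big(e\sigma\Omega a_j\sqrt{q_j/N_j}\Big)^{N_j}\le e^{-N_j}.$$
Expand $\prod_j(I-\mathsf R_j)$ and apply Hölder's inequality to each term. Since $\sum_je^{-N_j}\le e^{-\Lambda}/4$, we obtain
$$\|g(\langle w,X\rangle,Y)-f\|_2\le A\Big(\prod_j(1+e^{-N_j})-1\Big)\le Ae^{-\Lambda}.\qquad∎$$

## Appendix C. Proof of Theorem 1

Let $\gamma=1/(2L\sigma^2)$, $\lambda=\gamma\mu\in(0,1]$, and $r_0=1+\lambda/2$. Then $\|I-\gamma\nabla^2F(w)\|_{\rm op}\le1-\lambda$ for $\|w\|\le3$. We extend $\langle\cdot,\cdot\rangle$ bilinearly to $\mathbb C^d$.

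**Smoothing.** Fix an even Schwartz function $\psi$ whose Fourier transform equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For $\Omega\ge1$, let $\ell_\Omega$ be the convolution of $\ell$ with $\Omega\psi(\Omega\,\cdot)$ in $t$, and let $F_\Omega$ be its risk.

The kernel has integral one and all its higher moments vanish. Taylor's theorem therefore gives
$$\eta_i(\Omega):=\sup_{t,y}|\ell_\Omega^{(i)}-\ell^{(i)}|\le C\Omega^{i-\beta},\qquad i=0,1,2.\tag{4}$$

We use Bernstein's inequality [3]: a bounded function $g$ with Fourier support in $[-\Omega,\Omega]$ satisfies $\sup|g^{(i)}|\le\Omega^i\sup|g|$. Applied to $\ell_\Omega''$, it gives
$$|\ell_\Omega^{(i)}|\le C\Omega^{i-2}\qquad(i\ge2),\tag{5}$$
with $C$ independent of $i$.

**Local models.** Suppose that $\|\varphi_i\|_2\le A\Omega^i$ for $i\ge i_0$, and that $h\in\mathbb C^d$ has $\|h\|\le1/\Omega$. Then
$$\sum_{i\ge i_0}\frac1{i!}\big\|\mathbb E[\varphi_i\langle h,X\rangle^iX]\big\|\le CA(\Omega\|h\|)^{i_0}.\tag{6}$$
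Indeed, by Assumption 1, the $i$th term is at most $A(\Omega\|h\|)^i(C\sqrt{i+1})^{i+1}/i!$. The series converges uniformly, and the same bound holds without the last factor $X$. In particular, $F_\Omega(w+h)$ extends holomorphically to these $h$ through its Taylor series.

Let $w$ be $(B,Q)$-layered with $\|w\|\le2$. By Lemma 2 and (5), there are $f_0,f_1,\ldots\in\mathcal S_D$ with
$$D\le C(B^2\Omega^2+\Lambda Q),\qquad\|\ell_\Omega^{(i)}(\langle w,X\rangle,Y)-f_i\|_2\le C\Omega^{i-2}e^{-\Lambda}.\tag{7}$$
Define the *local models* at $w$ with parameters $(\Omega,\Lambda)$ by
$$\tilde F(h)=\sum_{i\ge0}\frac{\mathbb E[f_i\langle h,X\rangle^i]}{i!},\qquad\tilde G(h)=\sum_{i\ge0}\frac{\mathbb E[f_{i+1}\langle h,X\rangle^iX]}{i!}.$$
For $\|h\|\le1/\Omega$, (6) and (7) give
$$|\tilde F(h)-F_\Omega(w+h)|+\|\tilde G(h)-\nabla F_\Omega(w+h)\|\le Ce^{-\Lambda}.\tag{8}$$

By (5) and (6) with $i_0=2$, the gradient $\nabla F_\Omega(w+h)$ is within $C\Omega\|h\|^2$ of its linearization at $h=0$. Hence
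$$\|h-\gamma\tilde G(h)\|\le\big(1-\lambda+C\eta_2+C\Omega\|h\|\big)\|h\|+C\big(\|w-w^*\|+\eta_1+e^{-\Lambda}\big).\tag{9}$$
If, in addition, $h$ is real and $\tilde G(h)=0$, then (8) and Assumption 2 give
$$\|w+h-w^*\|\le\mu^{-1}\|\nabla F(w+h)\|\le C(\eta_1+e^{-\Lambda}).\tag{10}$$

The following lemma solves a local equation with only linear growth in the degree.

**Lemma 3.** Let $H_1,\dots,H_M$ be maps on $\{h\in\mathbb C^d:\|h\|\le\rho\}$ given by uniformly convergent series
$$H_m(h)=c_mh+\sum_{i\ge0}\mathbb E[\varphi_{m,i}\langle h,X\rangle^iX],$$
where $c_m\in\mathbb R$ and $\varphi_{m,i}\in\mathcal S_{mD-1}$. Suppose that $\sum_mr_0^m\sup\|H_m\|\le\rho$ for all $d$ and $P$. Then there are $h_j\in\mathcal V_{jD}$, with $\|h_j\|\le\rho r_0^{-j}$, such that $h(z)=\sum_{j\ge1}h_jz^j$ satisfies
$$\|h(z)\|\le\rho,\qquad h(z)=\sum_mz^mH_m(h(z))\qquad(|z|<r_0).$$

*Proof.* Start with $h^{(0)}=0$ and set $h^{(N+1)}(z)=\sum_mz^mH_m(h^{(N)}(z))$. Each iterate is holomorphic, is bounded by $\rho$, and vanishes at zero.

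The coefficient of $z^j$ in an iterate is a finite sum of terms of the form
$$c_mh_{j-m}\qquad\text{or}\qquad\mathbb E\Big[\varphi_{m,i}\prod_{l=1}^i\langle h_{j_l},X\rangle\,X\Big],\quad j_l\ge1,\ \ \sum_lj_l=j-m,$$
where the $h$'s are coefficients of the previous iterate. By induction, these terms have degree at most $(mD-1)+(j-m)D+1=jD$.

They also involve only coefficients of order less than $j$. So the coefficient of $z^j$ stops changing after $j$ iterations. Cauchy's estimate bounds it by $\rho r_0^{-j}$ in every iterate. The iterates therefore converge locally uniformly, and their limit has the stated properties. ∎

We now prove Theorem 1. Choose $b$, $a'$ and $q>1$ with
$$\frac1{\beta-1}<b<\frac{a'}2,\qquad qa'<\min(a,2).$$
Constants may now depend on these choices. Let $\epsilon_j=\epsilon_0^{q^j}$, where $\epsilon_0$ is a sufficiently small constant.

**The first layer.** Any $w\in\mathcal V_k$ of norm at most $2$ is layered, with a single layer. By (4) and (7) with $\Omega$ and $\Lambda$ large, some vector of finite degree is within $\lambda\epsilon_0/2$ of $\gamma\nabla F(w)$.

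Run gradient descent from zero with these approximate steps. The distance $x$ to $w^*$ becomes at most $(1-\lambda)x+\lambda\epsilon_0/2$ at each step, and so never exceeds one. After finitely many steps, we obtain $w_0\in\mathcal V_{k_0}$ with $\|w_0-w^*\|\le\epsilon_0$. The degree $k_0$ depends on $\epsilon_0$, but the requirements on $\epsilon_0$ below do not involve $k_0$.

**Further layers.** We construct $w_j$ with $\|w_j-w^*\|\le\epsilon_j$ such that $w_j-w_{j-1}$ has degree at most $k_0\epsilon_j^{-a'}$. Suppose this has been done up to index $j$. Since $\|w_{i+1}-w_i\|\le2\epsilon_i$, the vector $w_j$ is $(B,Q_j)$-layered with
$$B=\sqrt{k_0}\Big(2+2\sum_{i\ge0}\epsilon_i^{1-qa'/2}\Big)\le3\sqrt{k_0},\qquad Q_j=k_0(j+1)^2\epsilon_j^{-a'}.\tag{11}$$

Take the local model at $w_j$ with $\Omega=\epsilon_{j+1}^{-b}$ and $\Lambda=\beta\log\Omega$. Let $H_1(h)=h-\gamma\tilde G(h)$ and $\rho=c/\Omega$, where $c$ is small enough that $C\Omega\rho\le\lambda/4$ in (9). The quantities
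$$\Omega\epsilon_j=\epsilon_j^{1-qb},\qquad\eta_2,\qquad\Omega\eta_1,\qquad\Omega e^{-\Lambda}$$
tend to zero with $\epsilon_0$, uniformly in $j$. Thus (9) gives $\sup\|H_1\|\le(1-\lambda/2)\rho$, and Lemma 3 applies with $M=1$ and with $D+1$ in place of $D$.

The vector $h(1)$ is real and satisfies $\tilde G(h(1))=0$. Set
$$w_{j+1}=w_j+\sum_{i\le N}h_i,\qquad N=\lceil C\log\Omega\rceil.$$
By (10) and the geometric decay of the $h_i$,
$$\|w_{j+1}-w^*\|\le C\Omega^{1-\beta}=C\epsilon_{j+1}^{b(\beta-1)}\le\epsilon_{j+1}.$$

The new layer has degree at most $N(D+1)$. By (7), (11), and $j+1\le C\log(1/\epsilon_j)$,
$$\frac{N(D+1)}{k_0\epsilon_{j+1}^{-a'}}\le C\log^4(1/\epsilon_j)\Big(\epsilon_{j+1}^{a'-2b}+\epsilon_j^{(q-1)a'}\Big).$$
For small $\epsilon_0$, the right side is at most one for every $j$. This completes the induction.

Finally, take the first $J$ with $\epsilon_J\le\epsilon$. Either $J=0$ or $\epsilon_J\ge\epsilon^q$. Since $qa'<a$, (11) gives $Q_J\le C_a\epsilon^{-a}$. ∎

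## Appendix D. Proof of Theorem 2

Since $\beta>2$, we can choose $a$ with $2/(\beta-1)<a<4/\beta$. For large $\Omega$, take $w$ from Theorem 1 with accuracy $\Omega^{-\beta/2}$. Take $f_0$ from (7) with $\Lambda=\beta\log\Omega$. Its degree is at most
$$C\big(\Omega^2+\Omega^{a\beta/2}\log\Omega\big)\le C\Omega^2.$$
By (7), (4) and (2),
$$|\mathbb Ef_0-\mathrm{opt}(P)|\le|\mathbb Ef_0-F_\Omega(w)|+\eta_0(\Omega)+L\sigma^2\|w-w^*\|^2\le C\Omega^{-\beta}.$$
For large $k$, set $\Omega=c\sqrt k$ and apply (1). For bounded $k$, the estimate zero suffices, because $|\mathrm{opt}(P)|\le C$. ∎

## Appendix E. Proof of Theorem 3

The second derivative of the logistic loss is the logistic density, whose characteristic function is $\pi\omega/\sinh(\pi\omega)$. Fourier inversion and two integrations give
$$\ell(t,y)=\log2-\frac{yt}2+\int_0^\infty\frac{1-\cos\omega t}{\omega\sinh\pi\omega}\,d\omega.\tag{12}$$
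Smoothing changes only the frequencies above $\Omega/2$. Hence $\eta_i(\Omega)\le Ce^{-\Omega}$ for $i=0,1,2$.

Let $\Omega$ be large. Theorem 1, with $\beta=10$ and $a=1/4$, gives a $(C,C\sqrt\Omega)$-layered vector $w$ with $\|w-w^*\|\le\Omega^{-2}$.

For $1\le m\le M=\lfloor\Omega/2\rfloor$, set $\Omega_m=m+2\log\Omega\le\Omega$. Let $\tilde G_m$ be the local gradient model at $w$ with parameters $(\Omega_m,\Omega_m)$. Its coefficients have degree at most
$$C\big(\Omega_m^2+\Omega_m\sqrt\Omega\big)\le mD-1,\qquad\text{where }D=\lceil C'\Omega\rceil.$$
On the ball of radius $\rho=1/\Omega$, define
$$H_1(h)=h-\gamma\tilde G_1(h),\qquad H_m=-\gamma(\tilde G_m-\tilde G_{m-1})\quad(m\ge2).$$

By (9), applied at frequency $\Omega_1$, we have $\sup\|H_1\|\le(1-\lambda/2)\rho$.

For $m\ge2$, the function $\ell'_{\Omega_m}-\ell'_{\Omega_{m-1}}$ is bounded by $Ce^{-\Omega_m}$ and has Fourier support in $[-\Omega,\Omega]$. Bernstein's inequality, (6) and (8) then give $\sup\|H_m\|\le C\Omega^{-2}e^{-m}$. Since $r_0<e$,
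$$\sum_mr_0^m\sup\|H_m\|\le(1-\lambda^2/4)\rho+C\Omega^{-2}\le\rho.$$
Let $h(z)$ be given by Lemma 3. The sum of the $H_m$ telescopes, so $\tilde G_M(h(1))=0$. By (10), $\|w+h(1)-w^*\|\le Ce^{-\Omega/2}$.

Let $\tilde F$ be the local model at $w$ with parameters $(\Omega,\Omega)$, and set $V(z)=\tilde F(h(z))$. By (6), $V$ is holomorphic and bounded by $C$ on $|z|<r_0$. By (8), the bound on $\eta_0$, and (2),
$$|V(1)-\mathrm{opt}(P)|\le Ce^{-\Omega}.$$

The coefficient of $z^j$ in $V$ is the expectation of an element of degree at most $C\Omega^2+jD$. By Cauchy's estimate, its absolute value is at most $Cr_0^{-j}$. Summing over $j\le\Omega$ gives an $f$ of degree at most $C\Omega^2$ with $|\mathbb Ef-\mathrm{opt}(P)|\le Ce^{-c\Omega}$. Set $\Omega=c\sqrt k$ and conclude as in Appendix D. ∎

## Appendix F. Proof of Proposition 1

We first bound the overlap between two independent draws from a posterior distribution.

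Let $\theta$ take finitely many values, and let $W$ be side information. Let $\xi_1,\dots,\xi_N$ be independent, finitely valued random vectors, independent of $(\theta,W)$, with $\mathbb P(\xi_i=0)\ge c_0>0$. We observe $\mathcal D=(W,O_1,\dots,O_N)$, where
$$O_i=M_\theta\xi_i+G_i.$$
Here $M_\theta$ is a matrix, and the $G_i$ are standard Gaussian vectors independent of each other and of everything else.

Let $(\theta',\xi')$ be a conditionally independent copy of $(\theta,\xi)$ given $\mathcal D$. Define
$$\Phi_i^f=\mathbb E_{\zeta,\zeta'}\big[f(\zeta)f(\zeta')\exp\langle M_\theta\zeta,M_{\theta'}\zeta'\rangle\big],$$
where $\zeta,\zeta'$ are independent draws from the prior law of $\xi_i$.

**Lemma 4.** (a) For every index set $I$ and all functions $f_i$,
$$\mathbb E\prod_{i\in I}f_i(\xi_i)f_i(\xi_i')\le c_0^{-|I|}\,\mathbb E\prod_{i\in I}\Phi_i^{f_i}.$$

(b) Suppose $|f|\le C_0$ and $|\langle M_\theta\zeta,M_{\theta'}\zeta'\rangle|\le C_0$ on the supports, and $|\Phi_i^f|\le\Phi$ for all $i$. For even $p$,
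$$\Big\|\sum_if(\xi_i)f(\xi_i')\Big\|_p\le C\big(N\|\Phi\|_p+\sqrt N\big),$$
where $C$ depends only on $p$, $c_0$ and $C_0$.

*Proof.* (a) Let $\mathcal F$ be generated by $W$ and $(O_j)_{j\notin I}$. Define
$$\mathcal L_i^f(\theta,o)=\mathbb E_\zeta\big[f(\zeta)e^{\langle o,M_\theta\zeta\rangle-\|M_\theta\zeta\|^2/2}\big],$$
$$A(o)=\mathbb E\Big[\prod_{i\in I}\mathcal L_i^{f_i}(\theta,o_i)\,\Big|\,\mathcal F\Big],\qquad A_1(o)=\mathbb E\Big[\prod_{i\in I}\mathcal L_i^1(\theta,o_i)\,\Big|\,\mathcal F\Big].$$
Given $\mathcal F$, the vector $O_I$ has density $A_1$ with respect to the standard Gaussian measure $\mathsf g$. The atoms at zero give $A_1\ge c_0^{|I|}$.

The posterior mean of $\prod_{i\in I}f_i(\xi_i)$ is $A(O_I)/A_1(O_I)$. The left side of (a) is the second moment of this mean, so it equals
$$\mathbb E\int\frac{A^2}{A_1}\,d\mathsf g\le c_0^{-|I|}\int\mathbb EA(o)^2\,d\mathsf g(o).$$
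For fixed $o$, conditioning on $\mathcal D$ instead of $\mathcal F$ can only increase this second moment. Therefore
$$\mathbb EA(o)^2\le\mathbb E\prod_{i\in I}\mathcal L_i^{f_i}(\theta,o_i)\,\mathcal L_i^{f_i}(\theta',o_i).$$
The Gaussian integral of the $i$th factor is $\Phi_i^{f_i}$, which proves (a).

(b) Expand the $p$th power as a sum over $p$-tuples of indices. At most $CN^{j+(p-j)/2}$ tuples have exactly $j$ indices that occur once. Apply (a) to such a tuple, with the $f_i$ equal to powers of $f$. Repeated indices contribute bounded factors, so the term is at most $C\|\Phi\|_p^j$. Summing over $j$ proves (b). ∎

We now prove the proposition. Constants may depend on everything except $m$ and $n$. Let $\tau=n/m=O(m^{-1/k})$.

The rows have the same law under both hypotheses. A sign with mean $x$ has Kullback–Leibler divergence at most $x^2$ from a fair sign. The chain rule, Jensen's inequality and symmetry therefore give
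$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le n\,\mathbb E\big(\mathbb E[\chi_1\mid\text{rows},\chi_2,\dots,\chi_n]\big)^2,\tag{13}$$
with expectations under $\mathbb P_1$.

Condition on $\chi_2,\dots,\chi_n$ from now on. The hidden vectors remain independent. Those in group $T$ have one of three fixed laws, each with mean zero and an atom at zero.

Let $(v',z')$ be a conditionally independent copy of $(v,z)$ given the rows. Set
$$R_t=\langle v_t,v_t'\rangle,\qquad S_t=\sum_iz_{it}z_{it}',\qquad R_{T+1}=0,$$
where $i$ ranges over all rows. Then $|R_t|\le2$ and $|S_t|\le Cn$. Below, $p$ is any even integer, and the observations are divided by $s$.

**Columns.** Apply Lemma 4(b) to the $m$ columns of block $t$. Take $\xi_j=\sqrt{m/2}\,v_{tj}$, $f(\zeta)=\zeta$ and $\theta=z$, with the other blocks as side information. The exponent in $\Phi_j^f$ is $2\zeta\zeta'S_t/(ms^2)$, which is bounded. Since $\zeta$ has mean zero, $|\Phi_j^f|\le C|S_t|/m$. Hence
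$$\|R_t\|_p\le C\big(\|S_t\|_p/m+m^{-1/2}\big).\tag{14}$$

**Rows.** Let $t\ge2$. Only groups $t-1$ and $t$ contribute to $S_t$. Apply Lemma 4(b) to their rows, with $f(\zeta)=\zeta_t$ and $\theta=v$, and with the other rows as side information. The exponent is $s^{-2}\sum_j\zeta_j\zeta_j'R_j$, which is bounded.

Expand the exponential to first order. The constant term of $\Phi_i^f$ is $(\mathbb E\zeta_t)^2=0$. The linear term is
$$s^{-2}\sum_j(\mathbb E\zeta_t\zeta_j)^2R_j=s^{-2}(\mathbb E\zeta_t^2)^2R_t,$$
because distinct hidden coordinates are uncorrelated. Thus $|\Phi_i^f|\le C(|R_t|+R_{t-1}^2+R_{t+1}^2)$, and
$$\|S_t\|_p\le Cn\big(\|R_t\|_p+\|R_{t-1}\|_{2p}^2+\|R_{t+1}\|_{2p}^2\big)+C\sqrt n.\tag{15}$$

**The recursion.** Let $\rho_t(p)=\max_{j\ge t}\|R_j\|_p$. By (14), $\rho_1(p)\le C(\tau+m^{-1/2})$. For $t\ge2$, (14) and (15) give
$$\rho_t(p)\le C\tau\big(\rho_t(p)+\rho_{t-1}(2p)^2\big)+Cm^{-1/2}.$$
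Since $\tau\to0$, the first term can be absorbed into the left side. Induction on $t$ yields
$$\rho_t(p)\le C\big(\tau^{2^{t-1}}+m^{-1/2}\big).\tag{16}$$

Finally, apply Lemma 4(a) to the first row of group $T$, with $f=\mathbb E[\chi\mid Z]$. Here
$$\Phi^f=\sum_{j\ge K}\frac{(\mathbb E\chi Z^j)^2}{j!}\Big(\frac{R_T}{s^2}\Big)^j,\qquad\text{so that}\qquad|\Phi^f|\le CR_T^K.$$
All bounds are uniform in the conditioned bits. By (13) and (16),
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le Cn\big(\tau^{K2^{T-1}}+m^{-K/2}\big)\le Cn/m\to0.$$
Pinsker's inequality completes the proof. ∎

## Appendix G. Proof of Theorem 4

We use the following reduction here and in Appendix H. Suppose that $n$ samples from a distribution $P_{i,v}$ in the class can be generated from the observations under $\mathbb P_i$, by the same procedure for $i=0,1$. Suppose also that, with probability tending to one,
$$\mathrm{opt}(P_{0,v})\ge V+\Delta-o(1),\qquad\mathrm{opt}(P_{1,v})\le V+o(1)$$
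for constants $V$ and $\Delta>0$. By Proposition 1, under one of the hypotheses any estimator falls on the wrong side of $V+\Delta/2$ with probability at least $1/2-o(1)$. Hence $\underline{\mathcal E}_k\ge\Delta/4$.

**The instance.** Take $T=1$ and $m=d$. Let $K$ be the least multiple of four with $K\ge k$, and let $s=K^{-1/2}$. Set $Y=1$. For a small absolute constant $\alpha\le1/4$, generate $X$ as follows.

* With probability $1-2\alpha$, draw a standard Gaussian vector.
* With probability $\alpha$, use a fresh row of group $0$.
* With probability $\alpha$, take a fresh row of group $1$. Use it if its bit is $+1$, and use $X=0$ otherwise.

For part (a), let $u_0=\alpha/(1-3\alpha/4)$ and $\omega_0=\pi\sqrt K/(2u_0)$, and take
$$\ell(t)=\tfrac12(t-1)^2+\omega_0^{-\beta}(1-\cos\omega_0t).$$
This loss satisfies Assumption 3 with $L=2$, and $\ell''\ge1/2$ for large $k$.

By (12), the losses in both parts have the form
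$$\ell(t)=(\text{polynomial of degree at most two})+\int(1-\cos\omega t)\,\nu(d\omega)$$
for a nonnegative measure $\nu$.

**The assumptions.** Assumption 1 holds with $\sigma=4$, since $\|v\|\le\sqrt2$ and $\|Z\|_p\le\sqrt p$.

In both parts, $\ell''$ is at least the logistic density. The Gaussian component therefore gives $\nabla^2F\succeq\mu I$ on $\|w\|\le3$, for an absolute $\mu>0$. Also $\nabla F(0)=\alpha\ell'(0)v$ under both hypotheses. Taking $\alpha\le\mu/4$ places a stationary point inside the unit ball, which verifies Assumption 2.

**The gap.** By rotation invariance, each optimal risk is a continuous function of $\|v\|$ that does not depend on $d$. It thus suffices to bound the gap at $\|v\|=1$.

Let $F_i$ be the risk under hypothesis $i$, and write $u=\langle w,v\rangle$. Then
$$F_1(w)-F_0(w)=\tfrac\alpha2\,\mathbb E\big[\chi\,\ell(uZ+s\langle w,G\rangle)\big].$$
The polynomial part of $\ell$ contributes nothing, because $K\ge4$. Since four divides $K$, we have $\mathbb E\chi e^{\mathrm ixZ}=\frac12\sin^K(x/\sqrt K)$. Therefore
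$$F_0(w)-F_1(w)=\frac\alpha4\int\sin^K\!\Big(\frac{\omega u}{\sqrt K}\Big)\exp\Big(-\frac{\omega^2\|w\|^2}{2K}\Big)\nu(d\omega).\tag{17}$$

Evaluate (17) at the minimizer of $F_0$, where it is a lower bound on the gap between the optimal risks. By symmetry, this minimizer is $uv$ for a scalar $u$. Since the Hessian is bounded and $\nabla F_0(0)=\alpha\ell'(0)v$, we have $c\le u\le1$.

Let $\omega_*=\pi\sqrt K/(2u)$. The integrand in (17) is nonnegative. For large $K$, it is bounded below by a positive constant within any fixed distance of $\omega_*$, because there $\sin^K(\omega u/\sqrt K)=\cos^K(O(K^{-1/2}))$.

For part (b), the gap is therefore at least $c\,\nu([\omega_*,\omega_*+1])\ge e^{-C\sqrt K}$.

For part (a), we have $\mathbb EX=\alpha v$ and
$$\mathbb EXX^\top=\big(1-2\alpha+\tfrac32\alpha s^2\big)I+\tfrac54\alpha\,vv^\top.$$
The cosine term changes the gradient by $O(\omega_0^{1-\beta})$. The stationarity equation thus gives
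$$u=u_0+O(s^2+\omega_0^{1-\beta})=u_0+O(K^{-1/2}).$$
Hence $\omega_*=\omega_0+O(1)$, and the gap is at least $c\,\omega_0^{-\beta}\ge c'k^{-\beta/2}$. ∎

## Appendix H. Proof of Theorem 5

Take $K=2$, $T=\lceil\log_2k\rceil$ and $m=\lfloor(d-1)/T\rfloor$, so that $k\le K2^{T-1}$. Set
$$s=e^{-T},\qquad b=\frac1{4T},\qquad\eta=\frac1{2T^2}.$$
For $1\le t<T$, give the hidden vector of group $t$ the following law, with the remaining mass at zero.

| Value | Probability |
|---|---|
| each of $\pm(e_t-e_{t+1})$ | $b(1+b)/8$ |
| $e_t+e_{t+1}$ | $b/4$ |
| $-b(e_t+e_{t+1})$ | $1/4$ |

The mean is zero, and $\mathbb Ez_tz_{t+1}=-b(1+b)/4+b/4+b^2/4=0$, as required.

Set $Y=1$ and write $X=(x_0,\bar X)$, padding rows with zeros to length $d-1$. Generate $X$ as follows.

* With probability $0.6$, let $X=(2,0)$.
* With probability $0.3$, let $X=(-2,G)$, with $G$ standard Gaussian.
* With probability $0.1$, choose one of the $T+1$ groups uniformly, and let $\bar X$ be a fresh row from it. Set $x_0=2(1-1/T)$ for group $0$ and $x_0=2(1+\eta)$ for the others. If the group is $T$ and the bit is $+1$, use $X=(2,0)$ instead.

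The second component gives $\mathbb EXX^\top\succeq0.3I$. Given the discrete choices, $X$ is Gaussian, with mean of norm at most $\sqrt{13}$ and covariance at most $I$. So Assumption 1 holds with $\sigma=4$.

Write $w=(w_0,\bar w)$, and let $u_t$ be the inner product of $v_t$ with block $t$ of $\bar w$. Let $\Psi(w_0,\bar w)$ be the risk of the third component.

**Under hypothesis 0.** The first two components contribute at least
$$0.6(1-2w_0)_++0.3(1+2w_0)=0.6+0.6\,|w_0-\tfrac12|.$$
Since $\Psi$ is $3$-Lipschitz in $w_0$, we have $F(w)\ge0.6+0.1\,\Psi(\tfrac12,\bar w)$.

By Jensen's inequality, removing the Gaussian noise cannot increase $\Psi$. In group $T$, the event that $Z=-\sqrt2$ and the bit is $-1$ has probability $1/16\ge b/8$. Keeping one hidden value from each group gives
$$\Psi(\tfrac12,\bar w)\ge\frac b{8(T+1)}\Big[(\tfrac1T-u_1)_++\sum_{t<T}(u_t-u_{t+1}-\eta)_++(u_T-\eta)_+\Big].$$
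The arguments of the positive parts sum to $1/T-T\eta=1/(2T)$. Hence
$$\mathrm{opt}(P_{0,v})\ge0.6+\frac1{1280\,T^3}.$$

**Under hypothesis 1.** With probability tending to one, $\|v_t\|^2\ge1/2$ for every $t$. Take $w_0=1/2$, and let block $t$ of $\bar w$ be $v_t/(T\|v_t\|^2)$. Then $u_t=1/T$ for all $t$ and $\|\bar w\|^2\le2/T$, so $w$ is feasible for $T\ge3$.

Without noise, every sample of the third component has zero loss. In group $0$, this is because $u_1=1/T$. In groups $1,\dots,T-1$, it is because $\langle u,z\rangle\ge-2b/T=-\eta$. In group $T$, the bit $-1$ forces $Z=0$, and the bit $+1$ produces the point $(2,0)$. Restoring the noise gives $\Psi\le s$.

The first component has zero loss. The second has risk
$$2+\mathbb E(\langle\bar w,G\rangle-2)_+\le2+e^{-2/\|\bar w\|^2}\le2+e^{-T}.$$
Thus $\mathrm{opt}(P_{1,v})\le0.6+e^{-T}$.

For large $T$, the two bounds differ by at least $cT^{-3}$. The reduction in Appendix G gives $\underline{\mathcal E}_k\ge c(\log k)^{-3}$. ∎
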